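# Optimal blockings of Gaussian elimination, and an in-place CUP decomposition without the assumption ω > 2

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known in-place reductions of Gaussian elimination to matrix multiplication have leading constants that grow like $1/(\omega-2)$ as the exponent $\omega$ approaches 2. This paper studies how far they can be lowered. We first consider blockings, which group the scalar updates of elimination into matrix products, a rectangular product being charged as a union of square ones. For $2<\omega\le3$, we prove that the constants of Jeannerod, Pernet and Storjohann for triangular solving and for the CUP decomposition are exactly optimal among blockings by contiguous blocks.

We then give algorithms outside this class, assuming only that an $n\times n$ product costs $n^2\mu(n)$ with $\mu$ nondecreasing. Over any field, we compute the CUP decomposition and the reduced echelon transformation of an $m\times n$ matrix of rank $r\ge1$ in $O(mn\,\mu(r))$ expected operations, with an absolute constant. A deterministic version loses a factor $O(\log\log r)$, and turns the pole $1/(\omega-2)$ into its logarithm. The algorithms store only $O(1)$ extra field elements outside the multiplication routine. Their absolute constants are large, so the gain concerns exponents close or equal to 2.

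## 1. Introduction

Exact dense linear algebra is organized around reductions to matrix multiplication. The rank, the rank profile, the determinant, echelon forms and inverses are obtained from a triangular decomposition, which is itself computed by a sequence of matrix products. The quality of such a reduction is measured by the memory it adds to that of the products, and by the ratio of its cost to the cost of one product.

Strassen (1969) gave the first reduction, for the inverse of a generic matrix. Bunch and Hopcroft (1974) incorporated pivoting, Ibarra, Moran and Hui (1982) treated rank deficient matrices, and Dumas, Giorgi and Pernet (2008) studied in-place variants and their constants. Jeannerod, Pernet and Storjohann (2013), hereafter JPS, obtained an in-place CUP decomposition in $O(mnr^{\omega-2})$ operations. If an $n\times n$ product costs $C_\omega n^\omega$, their leading constants for triangular solving and for CUP are $\alpha C_\omega$ and $\beta C_\omega$, where
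$$
\alpha=\frac1{2^{\omega-1}-2},\qquad \beta=\alpha-\frac1{2^\omega-2}=\frac{2\alpha+1}{2^\omega-2}.
$$
Dumas, Pernet and Sultan (2013, 2017) later split the matrix in both dimensions, and arrived at the same constant $\beta$.

Both constants have a pole at $\omega=2$. The in-place inversion of JPS costs about 1.5 products at $\omega=\log_27$, and about 8.4 products at the exponent $9/4$ announced over $\mathbb C$ by OpenAI (2026). With a quadratic multiplication it would cost $\Theta(\log n)$ products. This is why reductions of this kind assume a superquadratic cost for multiplication (see Aho, Hopcroft and Ullman, 1974, §6.4). Strassen's inversion has no pole, but it uses temporary blocks and needs nonzero leading minors. Random preconditioning supplies the latter over large fields (Kaltofen and Saunders, 1991). To our knowledge, no in-place reduction without the pole was known, even for a triangular system.

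This article shows that the constants cannot be lowered by choosing the blocks differently, and that the pole can nevertheless be removed.

1. For $2<\omega\le3$, the constants $\alpha$ and $\beta$ are optimal among all ways of grouping the scalar updates into products of contiguous blocks, with the usual cost for rectangular products (Propositions 1 and 2). The pole persists for noncontiguous blocks.
2. Triangular solving, triangular inversion and LU decomposition without pivoting can be done deterministically and in place at the cost of $O(1)$ products (Proposition 3). The constant does not depend on the multiplication algorithm.
3. The CUP decomposition and the echelon transformations of any matrix of rank $r\ge1$ can be computed in place by a Las Vegas algorithm in $O(C_\omega mnr^{\omega-2})$ expected operations, uniformly for $2\le\omega\le3$. Deterministically, the bound is multiplied by $\min\{\log\log(r+3),\ \log\frac2{\omega-2}\}$ (Proposition 7).

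### 1.1. Notation and definitions

Matrices are over an arbitrary field, indices start at zero, and $\log$ is to base 2. We write $A[I,J]$ for the submatrix with rows $I$ and columns $J$. The *row rank profile* of $A$ is the list $i_0<\dots<i_{r-1}$ of the rows that are not in the span of the earlier rows. A *CUP decomposition* is $A=CUP$ with $C$ in column echelon form, $U$ unit upper triangular and $P$ a permutation matrix. It is stored as $[C\backslash U]$, with $U$ strictly above the diagonal.

We keep the routine names of JPS. `MM` performs $C\leftarrow C\pm AB$, where $C$ overlaps neither $A$ nor $B$. `TRMM` and `TRSM` perform $B\leftarrow BU$ and $B\leftarrow BU^{-1}$, or their left and lower variants. `TRTRI` inverts a triangular matrix. `TRLUM` and `TRULM` overwrite $[L\backslash U]$ by $LU$ and $UL$.

As in Definition 1 of JPS, an algorithm is *in-place* if it stores $O(1)$ extra field elements outside the calls to `MM`. Permutations and other index data are kept separately. We count arithmetic operations, zero tests and moves of field elements.

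### 1.2. Organization of the article

Section 2 defines blockings and proves the lower bounds. Section 3 presents the new building blocks, a pivot search, and the reduction of CUP to this search. Section 4 analyzes time, space and leading constants, and Section 5 concludes.

## 2. Lower bounds for blockings of Gaussian elimination

### 2.1. Blockings and their cost

Apart from $O(n^2)$ scalings, the classical algorithms consist of updates indexed by triples $(i,j,k)\in\{0,\dots,n-1\}^3$. Such an update adds to entry $(i,j)$, with a sign, the product of entries in positions $(i,k)$ and $(k,j)$. For $n\times n$ inputs that need no pivoting, the sets of updates are
$$
\begin{aligned}
\mathcal S_n&=\{k<j\} &&\text{for TRSM and TRMM},\\
\mathcal T_n&=\{i<k<j\} &&\text{for TRTRI},\\
\mathcal L_n&=\{k<i,\ k<j\} &&\text{for LU, CUP and TRLUM}.
\end{aligned}
$$
The set for `TRULM` is $\mathcal L_n$ with the order of the indices reversed. One call to `MM` performs the updates of a box $I\times J\times K$.

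**Definition 1.** A *blocking* is a partition of the set of updates into boxes. It is *contiguous* if the sides of all its boxes are intervals. A box whose sides have $a,b,c$ elements costs
$$
C_\omega\,abc\,t^{\omega-3},\qquad t=\min(a,b,c),
$$
and the cost of a blocking is the sum of the costs of its boxes.

This is the cost of cutting the product into square products of order $t$, with no charge for rounding. A single update is a box with $t=1$. We impose no recursive structure, and we do not require that the boxes can be scheduled.

**Example 1.** The left-looking, right-looking and Crout algorithms, with any panel widths, are contiguous blockings. So are the slab and tile recursions with any splitting ratios. For $n$ a power of two, the `TRSM` and `CUP` algorithms of JPS are contiguous blockings of cost asymptotic to $\alpha C_\omega n^\omega$ and $\beta C_\omega n^\omega$.

Our proofs assign weights to the updates so that no box weighs more than its cost divided by $C_\omega$. This is linear programming duality, which Chistikov, Iván, Lubiw and Shallit (2017) applied to a two-dimensional covering problem for triangular matrices. The geometric view of the updates is standard in communication lower bounds (Irony, Toledo and Tiskin, 2004).

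### 2.2. Triangular routines

Let $s=\omega-2\in(0,1]$ and
$$
g(u)=\alpha s(s+1)\,u^{s-1}\qquad(u>0).
$$
This function is nonincreasing, and
$$
\int_0^1\!\!\int_0^1g(u+v)\,du\,dv=\alpha(2^{s+1}-2)=1. \tag{1}
$$
We identify the triple $(i,j,k)$ with the unit cube of points $(x,y,z)$ having these integer parts. The weight of a set $S$ is $w_0(S)=\int_Sg(y-z)\,dx\,dy\,dz$.

**Proposition 1.** *Let $2<\omega\le3$. Up to a term $O(n^2)$, every blocking of $\mathcal S_n$, $\mathcal T_n$ or $\mathcal L_n$, contiguous or not, costs at least*
$$
\alpha\,C_\omega n^\omega,\qquad \frac\alpha\omega\,C_\omega n^\omega,\qquad \frac{(\omega-1)\alpha}{\omega}\,C_\omega n^\omega,
$$
*respectively. For $\omega=2$, each of these costs is $\Omega(n^2\log n)$.*

*Proof.* Let $I\times J\times K$ be a box with sides of sizes $a,b,c$. In all three cases $K$ lies to the left of $J$. Replacing $K$ and $J$ by adjacent intervals of the same sizes increases no distance $y-z$. Hence
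$$
w_0(I\times J\times K)\le a\int_0^b\!\!\int_0^cg(u+v)\,dv\,du .
$$
The integrand is nonincreasing in both variables, so its mean is at most its mean on $[0,t]^2$. By (1), the latter is $t^{s-1}$. The box therefore weighs at most $abc\,t^{\omega-3}$.

In $[0,n]^3$, the regions $\{z<y\}$, $\{x<z<y\}$ and $\{z<x,\ z<y\}$ have weight
$$
\alpha(s+1)\int_0^n\ell(z)\,(n-z)^s\,dz,\qquad\text{with }\ell(z)=n,\ z,\ n-z\text{ respectively}.
$$
These integrals equal $\alpha n^\omega$, $\alpha n^\omega/\omega$ and $(\omega-1)\alpha n^\omega/\omega$. Each region contains the corresponding set of updates. Its remaining points satisfy $y-z<1$ or $|x-z|<1$, and have total weight $O(n^2)$. Summing over the boxes gives the three bounds.

For $\omega=2$, take $g(u)=1/(u\ln4)$. Its integral in (1) is again 1, so the bound on boxes still holds. For each $1\le d\le n/2$ there are $\Omega(n^2)$ updates with $j-k=d$, and each weighs at least $g(d+1)$. ∎

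### 2.3. The CUP decomposition

The weight $w_0$ is not tight for $\mathcal L_n$. The recursive algorithm uses cubes with $I=J$ as well as cubes with $I$ and $J$ disjoint, and a tight weight must give both kinds their full cost. We achieve this by putting a negative mass on the plane $x=y$.

For $x\ge0$ let
$$
H(x)=\int_0^1g(x+v)\,dv,\qquad G(x)=\int_0^1(x+v)^s\,dv .
$$
Then $H$ is nonincreasing, $G$ is increasing, and $\int_0^1H=1$. Define $\theta$ by
$$
\int_0^1\!\!\int_0^1H(\min(x,y))\,dx\,dy-\theta\int_0^1G(x)\,dx=1. \tag{2}
$$
Since $H(\min(x,y))\ge H(x)$, we have $\theta\ge0$. For $S\subseteq\{z<x,\ z<y\}$ set
$$
w(S)=\int_Sg(\min(x,y)-z)\,dx\,dy\,dz-\theta\int_{(x,x,z)\in S}(x-z)^s\,dx\,dz .
$$
This weight is additive and symmetric in $x$ and $y$. It is invariant under translation along $(1,1,1)$, and homogeneous of degree $\omega$ under dilation.

**Lemma 1.** *Let $X,Y,Z$ be intervals of lengths $a,b,c$, with $Z$ to the left of $X$ and of $Y$, and let $t=\min(a,b,c)$. Then $w(X\times Y\times Z)\le abc\,t^{\omega-3}$.*

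*Proof.* By the invariances of $w$ we may assume that $t=1$, $X=[0,a]$ and $Y\subseteq[0,\infty)$. The weight of the box is $\int_Zf$, where
$$
f(z)=\int_X\!\int_Yg(\min(x,y)-z)\,dy\,dx-\theta\int_{X\cap Y}(x-z)^s\,dx .
$$
The function $f$ is nondecreasing for $z<0$, and $c\ge1$. Its mean on $Z$ is therefore at most its mean on $[-1,0]$, which is
$$
V(X,Y)=\int_X\!\int_YH(\min(x,y))\,dy\,dx-\theta\int_{X\cap Y}G .
$$
It remains to show that $V(X,Y)\le ab$.

Write $V([0,a],Y)=\int_Y\psi_a$, with
$$
\psi_a(y)=\begin{cases}\int_0^aH(\min(x,y))\,dx-\theta G(y)&\text{if }y\le a,\\[2pt] \int_0^aH(x)\,dx&\text{if }y>a.\end{cases}
$$
For $y>a$ we have $\psi_a(y)\le a$, because $a\ge1$ and $H$ is nonincreasing with mean 1 on $[0,1]$. On $[0,a]$ the function $\psi_a$ is nonincreasing. The symmetry of $V$ and equation (2) give
$$
\int_0^1\psi_a=V([0,1],[0,a])=\int_0^1\psi_1+\int_1^a\psi_1=1+(a-1)=a .
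$$
Thus $\psi_a$ has mean at most $a$ on every subinterval of $[0,a]$ of length at least 1. This includes $[0,a]$ itself, so by monotonicity it also holds on every subinterval ending at $a$.

Since $b\ge1$, the intersection $Y\cap[0,a]$ is empty or of one of these two kinds. Hence $\int_Y\psi_a\le ab$. ∎

**Proposition 2.** *For $2<\omega\le3$, every contiguous blocking of $\mathcal L_n$ costs at least $\beta C_\omega n^\omega-O(n^2)$. The constant of JPS for `CUP`, `TRLUM` and `TRULM` is therefore optimal among contiguous blockings.*

*Proof.* We have $\int_0^uH=\alpha((u+1)^{s+1}-u^{s+1}-1)$, and the double integral in (2) is $2\int_0^1\int_0^uH(x)\,dx\,du$. So (2) reads
$$
2\alpha\Big(\frac{2^\omega-2}{\omega}-1\Big)-\theta\,\frac{2^\omega-2}{\omega(\omega-1)}=1,
$$
that is,
$$
\frac1\omega\Big(2\alpha-\frac\theta{\omega-1}\Big)=\frac{2\alpha+1}{2^\omega-2}=\beta .
$$
Putting $\ell=n-z$, the pyramid $\{z<x,\ z<y\}\cap[0,n]^3$ has weight
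$$
\int_0^n\!\!\int_0^\ell\big(2(\ell-u)g(u)-\theta u^s\big)\,du\,d\ell
=\Big(2\alpha-\frac\theta{\omega-1}\Big)\int_0^n\ell^{s+1}\,d\ell=\beta n^\omega .
$$
The points of the pyramid outside $\mathcal L_n$ satisfy $\min(x,y)-z<1$, and their weight is at most $2n^2\int_0^1g$. Hence $w(\mathcal L_n)\ge\beta n^\omega-O(n^2)$. Summing Lemma 1 over the boxes completes the proof. ∎

**Remark 1.** Cheaper small products do not change these constants when $2<\omega<3$. Replace $C_\omega$ in Definition 1 by any $\varphi(t)>0$ that tends to $C_\omega$, and fix $t_0$. In a blocking of cost $O(n^\omega)$, the boxes with $t<t_0$ have total volume $O(n^\omega)=o(n^3)$. After scaling to the unit cube, the positive terms of $w_0$ and $w$ have integrable densities, so these boxes weigh at most $o(n^\omega)$. Letting $t_0$ grow gives the same bounds with error $o(n^\omega)$.

## 3. Beyond blockings: in-place algorithms and reductions

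From now on, $\mu\ge1$ is any nondecreasing function such that a call to `MM` with dimensions $a,b,c$ costs at most $abc\,\mu(t)/t$, where $t=\min(a,b,c)$. We set $M(n)=n^2\mu(n)$. A bound of this form for square products implies one for rectangular products, up to an absolute factor, by padding and cutting inside `MM`. Constant $\mu$ is allowed. All constants hidden by $O(\cdot)$ in Sections 3, 4.1 and 4.2 are absolute.

We call a routine *reversible* if it is a sequence of invertible steps that depends only on its index arguments. The allowed steps are:

- calls to `MM`, and scalar updates $c\leftarrow c\pm a$ or $c\leftarrow c\pm ab$ by other cells;
- swaps and negations;
- inversion of a nonzero cell, and multiplication or division by another nonzero cell.

Such a routine is in-place. It is undone, within the same cost bound, by running the inverse steps backwards.

### 3.1. Building blocks: `TRMM`, `TRSM`, `TRTRI`, `LU`

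A triangular factor shares its square with other data, so it cannot be passed directly to `MM`. We cancel the unwanted data by using it twice with opposite signs, in the spirit of Ben-Or and Cleve (1992) and Dumas and Grenet (2024).

**Lemma 2.** *Let $D$ be unit upper triangular, stored in a square whose cells on and below the diagonal hold arbitrary data. Let this square, $B$ and $C$ be disjoint blocks with dimensions at most $n$. Then $C\leftarrow C\pm BD$ and $C\leftarrow C\pm DB$ can be done reversibly in $O(M(n))$ operations, leaving all other cells unchanged.*

*Proof.* Group the cells above the diagonal into pairs. The identity part of $D$, and the unpaired cell if there is one, are handled by scalar updates. Write the content of the square as $N+W$, where $N$ is supported on the paired cells and $W$ on the others.

Let $\Phi$ act on each pair by $(x,y)\mapsto(x-y,x)$. This map is reversible. Since $\Phi^2(x,y)=(-y,x-y)$, we have
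$$
N=(\Phi N+W)-(\Phi^2N+W).
$$
So we apply $\Phi$, call `MM` on the whole square, apply $\Phi$ again, call `MM` with the opposite sign, and apply $\Phi^{-2}$. ∎

The pole in the usual `TRMM` comes from applying every diagonal block of $U$ recursively to its own block column of $B$. Together these calls cover all of $B$ at every level. We avoid this with the identity behind Whitehead's lemma (see Milnor, 1971), which is also used in lifting schemes (Geiger et al., 2004). Three accumulating products give
$$
(X,Y)\to(X,\ Y+XD)\to(-YD^{-1},\ Y+XD)\to(-YD^{-1},\ XD). \tag{3}
$$
Up to a swap and a sign, $X$ is multiplied by $D$ at the price of multiplying $Y$ by $D^{-1}$. We let one block column absorb all these unwanted factors, and then remove their product at once.

In Algorithm 1, `TRUUM` denotes the operation $D\leftarrow DE$ on two unit upper triangular matrices stored in disjoint squares.

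> **Algorithm 1:** `TRMM`$(U,B)$
>
> **Data:** $U$ unit upper triangular of order $8t$, with $t\times t$ blocks $U_{jl}$ and $D_l=U_{ll}$; $B=[B_1\ \cdots\ B_8]$.
> **Ensures:** $B\leftarrow BU$, all other cells being restored.
>
> 1. $B_8\leftarrow B_8D_8$ recursively; $\ B_8\leftarrow B_8+\sum_{j<8}B_jU_{j8}$.
> 2. For $l=7,6,\dots,1$:
>    - (a) $(B_l,B_8)\leftarrow(B_lD_l,\ B_8D_l^{-1})$ by (3) and Lemma 2, applying `TRTRI` to $D_l$ before and after the second product;
>    - (b) $B_l\leftarrow B_l+\sum_{j<l}B_jU_{jl}$.
> 3. Overwrite $D_1$ by $\Pi=D_1D_2\cdots D_7$, with six calls to `TRUUM`.
> 4. $B_8\leftarrow B_8\Pi$ recursively.
> 5. Undo step 3.

**Proposition 3.** *For invertible triangular matrices of order $n$, there are reversible routines for `TRTRI`, `TRLUM` and `TRULM` of cost $O(M(n))$, and for `TRMM` and `TRSM` on $m$ vectors of cost $O((m+n)\,n\mu(n))$. If all leading principal minors of an $n\times n$ matrix are nonzero, its LU decomposition can be computed reversibly in $O(M(n))$ operations.*

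*Proof.* In Algorithm 1, the blocks $B_j$ with $j<l$ still have their initial values when block $l$ is treated. So $B_1,\dots,B_7$ receive the correct values. The block $B_8$ is correct after step 1. Step 2 multiplies it by $D_7^{-1}\cdots D_1^{-1}=\Pi^{-1}$, and step 4 cancels this factor.

Running `TRMM` backwards gives `TRSM`. The left and lower variants are obtained by transposing or reversing the indices in the program. The two auxiliary routines split their arguments in halves:

- `TRTRI` performs $U_{12}\leftarrow-U_{11}^{-1}U_{12}U_{22}^{-1}$ by two calls to `TRSM`, then inverts $U_{11}$ and $U_{22}$.
- `TRUUM` performs $D_{12}\leftarrow D_{12}E_{22}$ by `TRMM`, adds $D_{11}E_{12}$ to it by Lemma 2, then recurses on the two diagonal blocks.

When the order is not divisible by 8, or by 2 for the auxiliary routines, the last few columns are treated first with $O(n^2)$ scalar updates. Orders below 8 are treated entirely in this way.

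Let $T(n)$, $I(n)$ and $P(n)$ be the costs of `TRMM` on at most $n$ rows, of `TRTRI` and of `TRUUM`. Put $t=\lfloor n/8\rfloor$ and $k=\lfloor n/2\rfloor$. In each of steps 1 and 4, we cut $B_8$ into eight pieces of at most $t$ rows, and treat at most seven remaining rows by scalar updates. For an absolute constant $c$, chosen to cover the base cases as well,
$$
\begin{aligned}
T(n)&\le16\,T(t)+14\,I(t)+12\,P(t)+cM(n),\\
I(n)&\le2I(k)+2T(k)+cM(n),\\
P(n)&\le2P(k)+T(k)+cM(n).
\end{aligned}
$$
We have $M(t)\le M(n)/64$ and $M(k)\le M(n)/4$. The bounds $T\le5cM$, $I\le7cM$ and $P\le5cM$ follow by induction, because
$$
\tfrac{80+98+60}{64}+1<5,\qquad \tfrac{14+10}4+1=7,\qquad \tfrac{10+5}4+1<5 .
$$

A matrix $B$ with more than $n$ rows is cut into pieces of at most $n$ rows. A non-unit diagonal is factored out by scalings.

Finally, the $2\times2$ block formulas for LU, `TRLUM` and `TRULM` each use two recursive calls of half size, two calls to `TRSM` or `TRMM`, and one call to `MM`. The squared orders of the calls at depth $d$ sum to $O(n^2/2^d)$, so the total cost is $O(M(n))$. ∎

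### 3.2. The pivot search algorithm

The pivot search causes a second pole, since in the slab and tile recursions the recursive calls may again cover almost the whole matrix. We treat it separately from the factorization.

A *pivot sequence* $\pi$ of $A$ is a list of positions such that the rows and columns of each prefix form a nonsingular submatrix. It is *complete* if its length $|\pi|$ is the rank of $A$. If $I$ and $J$ are its rows and columns, we set
$$
A/\pi=A-A[\,\cdot\,,J]\,A[I,J]^{-1}A[I,\,\cdot\,].
$$
This is the Schur complement, extended by zeros on $I$ and $J$. It vanishes exactly when $\pi$ is complete.

A position $(p,q)$ can be appended to $\pi$ if and only if $S=A/\pi$ has $S_{pq}\ne0$. Doing so subtracts $S_{iq}S_{pj}/S_{pq}$ from each $S_{ij}$. Consequently, any pivot sequence of a submatrix of $A/\pi$ can be appended to $\pi$.

**Lemma 3.** *Let $\pi$ be a pivot sequence of length $\rho$, and let $X$ and $Y$ be lists of non-pivot rows and columns. There is a reversible routine `Expose` that places $(A/\pi)[X,Y]$ in a contiguous block of the array holding $A$, at cost $O((\rho+|X|)(\rho+|Y|)\,\mu(\rho))$.*

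*Proof.* Let $p=\rho+|X|$ and $q=\rho+|Y|$. At most $q$ transpositions bring the columns of $\pi$, followed by $Y$, to the front. Apply them only within the $p$ rows concerned. Then bring these rows to the top, moving only their first $q$ entries. This takes at most $2pq$ swaps.

One LU decomposition of order $\rho$, two calls to `TRSM` and one call to `MM` now turn the leading $p\times q$ block into
$$
\begin{bmatrix}L\backslash U&V\\ W&(A/\pi)[X,Y]\end{bmatrix}, \tag{4}
$$
with $U$ unit triangular. Proposition 3 gives the cost. ∎

Algorithm 2 scans the matrix by tiles whose side is about the number of pivots found so far. Such tiles are large enough for `Expose` to cost no more than a bounded number of products of their size.

> **Algorithm 2:** `Pivots`$(A)$
>
> **Data:** $A$ an $m\times n$ matrix.
> **Result:** a complete pivot sequence of $A$.
> **Ensures:** $A$ is restored.
>
> 1. If $A=0$, return the empty sequence. If $\min(m,n)=1$, return the position of a nonzero entry.
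> 2. List the rows in their natural order (*deterministic version*) or in a uniformly random order (*randomized version*). Set $\pi\leftarrow()$.
> 3. While the list is not empty, set $h\leftarrow\max\big(1,\min(|\pi|,\lfloor\min(m,n)/2\rfloor)\big)$ and remove the next $h$ rows from the list, or all of them if fewer remain. They form a *stripe*. Cut the stripe into $\lceil n/h\rceil$ *tiles* of at most $h$ columns. For each tile in turn:
>    - (a) `Expose` $(A/\pi)[X,Y]$, where $X$ and $Y$ are the non-pivot rows and columns of the tile;
>    - (b) swap the nonzero rows of the exposed block to its top, where they form a block $S$;
>    - (c) set $\pi'\leftarrow$ `Pivots`$(S)$, or $\pi'\leftarrow()$ if $S$ is empty;
>    - (d) undo (b) and (a), and append $\pi'$ to $\pi$, in the indices of $A$.
> 4. Return $\pi$.

**Proposition 4.** *Both versions of Algorithm 2 return a complete pivot sequence and restore $A$.*

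*Proof.* The smaller dimension decreases in each recursive call, so we may argue by induction. The matrix is restored by step 3(d).

We claim that $A/\pi$ vanishes on every tile already treated. It vanishes on the current tile once $\pi'$ is appended, since $\pi'$ is complete for that tile. Now append a pivot $(p,q)$ of the current tile, and let $(i,j)$ lie in an earlier tile. If $i$ is in an earlier stripe, the entry $(i,q)$ of the Schur complement is zero. If $i$ is in the current stripe, its entry $(p,j)$ is zero. In both cases the entry $(i,j)$ stays zero. At the end, $A/\pi=0$. ∎

### 3.3. The CUP decomposition via the pivot search

The pivots returned by Algorithm 2 need not reveal the rank profile. They do provide a column basis, and this allows the row recursion of JPS to discard all other columns at each level.

> **Algorithm 3:** `Profile`$(A)$
>
> **Data:** $A$ an $m\times n$ matrix.
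> **Result:** a complete pivot sequence whose rows are $i_0<\dots<i_{r-1}$, the row rank profile of $A$.
> **Ensures:** $A$ is restored.
>
> 1. $\pi\leftarrow$ `Pivots`$(A)$. If $\pi$ is empty or $m=1$, return $\pi$.
> 2. Let $J$ be the columns of $\pi$, let $X_1$ be the first $\lfloor m/2\rfloor$ rows, and let $X_2$ be the other rows.
> 3. $\pi_1\leftarrow$ `Profile`$(A[X_1,J])$. Let $J_1$ be the columns of $\pi_1$.
> 4. $\pi_2\leftarrow$ `Profile`$((A/\pi_1)[X_2,J\setminus J_1])$.
> 5. Return $\pi_1$ followed by $\pi_2$.
>
> The arguments in steps 3 and 4 are formed by `Expose`, which is undone after each call.

**Proposition 5.** *Algorithm 3 is correct. Given its result, $A$ can be overwritten in place by its CUP decomposition in $O(mn\,\mu(r))$ operations.*

*Proof.* The columns $J$ span the column space of $A$, so restricting to them preserves all linear relations between rows. By induction, $\pi_1$ gives the row rank profile of the upper half, and its rows span that half. A row of $X_2$ therefore depends on the earlier rows exactly when its image in $A/\pi_1$ depends on the earlier images. This proves correctness.

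Now apply `Expose` with all the remaining rows and columns. Move the pivot rows to the top by the transpositions $(0,i_0),\dots,(r-1,i_{r-1})$, in this order, and let $Q$ be the resulting row permutation. The last block of (4) is zero, so
$$
QAP^T=\begin{bmatrix}L\\ W\end{bmatrix}\begin{bmatrix}U&V\end{bmatrix}.
$$
A row of $A$ with index less than $i_p$ is a combination of the rows $i_0,\dots,i_{p-1}$. Hence $C=Q^T\left[\begin{smallmatrix}L\\ W\end{smallmatrix}\right]$, padded with zero columns, is in column echelon form.

To put $C$ in place, swap the entries in columns $0,\dots,p$ of rows $p$ and $i_p$, for $p=r-1,\dots,0$. The two rows of $C$ exchanged at step $p$ have original indices at most $i_p$, so they vanish beyond column $p$. No cell above the diagonal is touched. The array now holds the CUP decomposition. ∎

**Remark 2.** The rank profile matrix of Dumas, Pernet and Sultan (2017) is obtained by taking for $J$ the column rank profile, and the first nonzero entry when $m=1$. To find $J$, replace step 1 by the transposed version of Algorithm 3. Deleting the other columns then preserves the ranks of leading submatrices. Moreover, the rows of the reduced echelon form of the upper half start in the columns $J_1$. So a leading submatrix that contains the rows $X_1$ has rank equal to its number of columns in $J_1$, plus the rank of the corresponding leading part of $A/\pi_1$. By induction, every leading submatrix contains as many pivots as its rank.

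## 4. Discussion

### 4.1. Time complexity of the pivot search

The randomized bound below uses the sampling argument of Clarkson (1995); see also Karger (1998) for matroids.

**Proposition 6.** *On an $m\times n$ matrix of rank $r\ge1$, Algorithm 2 uses $O(\lambda\,mn\,\mu(r))$ operations, where one may take*

- *$\lambda=1$ for the expected cost of the randomized version;*
- *$\lambda=\log\log(r+3)$ for the deterministic version;*
- *$\lambda=\log\frac2{\omega-2}$ for the deterministic version, if $\mu(t)=Ct^{\omega-2}$ for $t\ge1$, with $2<\omega\le3$.*

*Proof.* Let a call $v$ have an $m_v\times n_v$ input of rank $r_v\ge1$. We refer to $m_vn_v$ as its *area*.

*Cost of one call.* At the start of a stripe we have $|\pi|\le2h+1$, and the stripe adds at most $h$ pivots. By Lemma 3, a tile costs $O(h^2\mu(r_v))$ outside the recursion. A stripe has at most $2n_v/h$ tiles, and the values of $h$ over all stripes sum to at most $2m_v$. So the call costs $O(m_vn_v\,\mu(r_v))$, not counting its children.

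*The recursion tree.* Each call occupies a set of positions of the original matrix, and its children occupy disjoint subsets of that set. The calls containing a given position thus form a path.

For $v$ other than the root, let $h_v$ be the value of $h$ in its parent $u$ when $v$ was called. Then
$$
m_v,n_v\le h_v\le r_u\le r,\qquad\text{and}\qquad h_v\le h_u/2\ \text{ if $u$ is not the root}. \tag{5}
$$
The $r_v$ pivots returned by $v$ are final pivots, and they lie at positions of $v$. Summing along the paths of the $r$ final pivots, we get for every $\eta>0$
$$
\sum_{v\ne\mathrm{root}}r_v\,h_v^{\eta}\le\frac{r^{1+\eta}}{1-2^{-\eta}}. \tag{6}
$$

*Deterministic version.* Say that a call other than the root is *heavy* if $r_v\ge h_v^{3/2}r^{-1/2}$, and *light* otherwise. A heavy call has area at most $h_v^2\le r^{1/2}r_vh_v^{1/2}$. By (6), the heavy calls have total area $O(r^2)$, which is $O(mn)$.

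Put $x_v=\log(r/h_v)$, so that $0\le x_v\le\log r$. If $v$ is light, then by (5) each of its proper descendants $v'$ satisfies
$$
x_{v'}\ge\max\big(x_v+1,\ \tfrac32x_v\big).
$$
Along a path, the successive light calls therefore have $x_v$ at least $0,\,1,\,\frac32,\,(\frac32)^2,\dots$ Charge $O(\mu(h_v))$ to each position of each light call $v$. The total cost, including the root and the heavy calls, is then
$$
O\Big(mn\,\mu(r)+mn\sum_{j\ge0,\ (3/2)^j\le\log r}\mu\big(r\,2^{-(3/2)^j}\big)\Big).
$$
The sum has $O(\log\log(r+3))$ terms, each at most $\mu(r)$. If $\mu(t)=Ct^s$ with $0<s\le1$, it is at most $\mu(r)\sum_j2^{-s(3/2)^j}$. In this series, $O(\log(2/s))$ terms have $s(3/2)^j<1$, and the others sum to $O(1)$.

*Randomized version.* Condition on the input of a call $v$. A row in the span of the earlier stripes has a zero row in the Schur complement, so it is passed to no child. Stripes have at most $r_v$ rows. Hence the row in place $j+r_v-1$ of the list can be passed to a child only if it is outside the span of the first $j$ rows.

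Given the set formed by these $j+1$ rows, the row in question is uniformly distributed in it. At most $r_v$ members of the set are outside the span of the others. The event therefore has probability at most $r_v/(j+1)$, and the expected number of rows passed to children is at most
$$
r_v+\sum_{j=0}^{m_v-1}\min\Big(1,\frac{r_v}{j+1}\Big)\le r_v\Big(2+\ln\frac{m_v}{r_v}\Big).
$$
If $m_v\ge16r_v$, this is at most $m_v/2$, and the children of $v$ have expected total area at most $m_vn_v/2$.

Apart from the root, a call with $m_v<16r_v$ has area at most $16r_vh_v$. By (6), these calls have total area at most $32r^2$, and so do their children. The root and its children contribute at most $2mn$. Let $E$ be the expected total area of all calls, which is finite by (5). Then
$$
E\le2mn+32r^2+E/2,
$$
so $E\le68\,mn$. ∎

### 4.2. Time and space complexity of the decompositions

**Proposition 7.** *Let $A$ be an $m\times n$ matrix of rank $r\ge1$ over any field. Its row rank profile, its CUP decomposition, and its transformations to column echelon form and reduced column echelon form can be computed in place in $O(\lambda\,mn\,\mu(r))$ operations, with $\lambda$ as in Proposition 6. The same holds for its rank profile matrix.*

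*In particular, a nonsingular $n\times n$ matrix can be inverted in place in $O(M(n))$ expected operations, or deterministically in $O(M(n)\log\log(n+3))$ operations.*

*Proof.* By Proposition 6 and Lemma 3, a call of Algorithm 3 costs $O(\lambda\mu(r))$ times its area, not counting its children. A call at depth $d\ge1$ has at most $\lceil m/2^d\rceil\le2m/2^d$ rows, and its number of columns is at most the rank of its parent. The ranks at each depth sum to at most $r$. The total area is therefore at most
$$
mn+\sum_{d\ge1}4mr/2^d\le5mn .
$$
Together with Proposition 5, this proves the bound for the rank profile and for CUP. The same count applies to the variant of Remark 2.

Algorithms 7 and 8 of JPS derive the two echelon transformations from $[C\backslash U]$. They use $O(mn)$ swaps and negations, two calls to `TRSM`, two calls to `TRTRI` and one call to `TRULM`, all with invertible triangular matrices of order $r$. By Proposition 3, these calls cost $O((m+n)\,r\mu(r))$. For a nonsingular matrix, the transformation to reduced form is the inverse, up to the permutation $P$.

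Field elements are modified only by reversible steps inside the input array, and none is kept elsewhere across a recursive call. All the routines are therefore in-place. ∎

For small $r$, the randomized methods of Cheung, Kwok and Lau (2013) and Storjohann and Yang (2015) find the rank or the rank profile faster, in $(mn+r^\omega)^{1+o(1)}$ operations. They are not in-place, and this bound does not include the factors $C$ and $U$.

### 4.3. Leading constants

Table 1 compares the lower bounds of Section 2 with the constants of JPS, for nonsingular matrices that need no pivoting. The echelon transformation consists of `CUP` and one `TRTRI`. The reduced one adds a second `TRTRI` and one `TRULM`. The last two rows assume that these phases are blocked separately.

| Routine | Lower bound, in units of $C_\omega$ | Lower bound at $(\log_27,\,6)$ | JPS at $(\log_27,\,6)$ |
|---|---|---|---|
| `TRSM`, `TRMM` | $\alpha$ | 4 | 4 |
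| `CUP`, `TRLUM`, `TRULM` | $\beta$ | 2.8 | 2.8 |
| `TRTRI` | $\alpha/\omega$ | 1.42 | 1.6 |
| Echelon transformation | $\beta+\alpha/\omega$ | 4.22 | 4.4 |
| Reduced echelon transformation | $2\beta+2\alpha/\omega$ | 8.44 | 8.8 |

*Table 1. Leading constants of contiguous blockings, with numerical values for Strassen–Winograd multiplication, $(\omega,C_\omega)=(\log_27,6)$.*

JPS found one case in which their reduction is slower than a competitor. The `GaussJordan` inversion, which is not in-place, has constant $2\alpha C_\omega$, equal to 8 for Strassen–Winograd multiplication. No contiguous reblocking of the four phases closes this gap, for any $2<\omega<3$. Indeed, $2\beta+2\alpha/\omega>2\alpha$ is equivalent to $s2^s<1+s$, which holds for $0<s<1$.

Halving is not optimal for `TRTRI`. Split $U$ into $3\times3$ blocks, and perform $U_{12}\leftarrow U_{12}U_{22}^{-1}$ and then $U_{13}\leftarrow U_{13}-U_{12}U_{23}$. Continue with
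$$
U_{12}\leftarrow-U_{11}^{-1}U_{12},\qquad U_{13}\leftarrow-U_{11}^{-1}U_{13}U_{33}^{-1},\qquad U_{23}\leftarrow-U_{22}^{-1}U_{23}U_{33}^{-1},
$$
and invert the diagonal blocks recursively. This blocking uses six calls to `TRSM` and one to `MM`. Its constant is $(6\alpha+1)C_\omega/(3^\omega-3)$, which is below $1.592$ for Strassen–Winograd multiplication.

The lower bounds concern blockings only. They do not apply to algorithms that form other products, as those of Section 3 do. Conversely, we have not optimized the absolute constants of Section 3, and we claim no speedup at any exponent known today. The improvement is by a factor that grows without bound as $\omega$ tends to 2.

## 5. Conclusion

We have studied how far the in-place reductions of Gaussian elimination to matrix multiplication can be improved.

1. Among contiguous blockings, with the cost of Definition 1 and $2<\omega\le3$, the constants of JPS for triangular solving and for CUP are optimal.
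2. Every blocking of these routines has an overhead of order at least $1/(\omega-2)$ relative to one product, and at least $\log n$ when $\omega=2$.
3. This overhead is not forced by working in place or by revealing the rank profile. It can be made bounded, deterministically for the triangular routines and in expectation for CUP.

For the deterministic CUP decomposition we have reduced the overhead to $O(\log\log r)$, but not to a constant. Whether a constant is possible in place over every field remains open. The optimal blocking constant for `TRTRI`, and that for CUP with noncontiguous blocks, also remain to be determined.
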